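# Schrödinger Bridge Over a Compact Connected Lie Group With Few Actuators: Noise-Uniform Estimates and the Optimal Sinkhorn Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum-effort density steering on a compact connected Lie group when control and noise act only along a set of generators of the Lie algebra. The associated Schrödinger system is known to be uniquely solvable, but the contraction argument behind this fact gives the Sinkhorn rate $1-e^{-C/\sigma^2}$ at noise strength $\sigma$. For positive Lipschitz endpoint densities, we prove that the true linear rate in Hilbert's projective metric is $1-\Theta(\sigma^2)$. We also prove that the value function is Lipschitz in all directions and depends Lipschitz continuously on the densities, uniformly in $\sigma$. The results hold for every generating set, with no assumption on curvature, semiconcavity, step or abnormal trajectories.

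## I. Introduction

The Schrödinger bridge problem (SBP) asks for the cheapest feedback that carries a diffusion from one probability density function (PDF) to another in fixed time. Mahmood, Halder and Akhtar [1, Theorem 1] solved it for fully actuated kinematics on a compact connected Lie group $\mathsf G$. They showed that the Schrödinger system has a projectively unique solution, to which the Sinkhorn recursion converges linearly. Their proof uses Birkhoff's contraction theorem [2], as in [3], and its constants deteriorate exponentially as the noise vanishes. Later work established a path-space formulation [4], as well as solvability and Sinkhorn convergence for bracket-generating systems [5].

Rates of order $1-c\sigma^2$ are known for the duality gap under semiconcavity assumptions. They are due to Chizat, Delalande and Vaškevičius [6] and to Chiarini, Conforti, Greco and Tamanini [7], who also treat compact Riemannian manifolds. Han and Zhu [8], [9] study the stability of unregularized transport in sub-Riemannian settings, using second-derivative estimates for the heat kernel in the Heisenberg case.

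General underactuated systems lack this second-order structure. When brackets of length three are needed, the squared control distance is not even Lipschitz [10], and the measure contraction property can fail [11]. We obtain sharp estimates for these systems nevertheless. For every generating set of actuators and all positive Lipschitz PDFs, we prove:

1. a Lipschitz bound for the value function, unactuated directions included, that is independent of $\sigma$ (Theorem 1(i));
2. a quantitative form of uniqueness in Hilbert's metric, with a constant of the optimal order $\sigma^{-2}$ (Theorem 1(ii));
3. matching upper and lower bounds $1-\Theta(\sigma^2)$ on the linear rate of the Sinkhorn recursion (Theorem 1(iii) and Corollary 1).

Several ingredients are borrowed. The martingale property of momentum is a stochastic Noether theorem [12]. The gradient estimate we use is Kusuoka's [13]. Overlap of nearby transition laws is a standard tool for Markov chains [14], and the level-set iteration is that of De Giorgi and Stampacchia [15]. The passage from a variance inequality to a Sinkhorn rate follows [6]. The main new step is a multiscale estimate, Lemma 4, in which conservation of momentum takes the place of semiconcavity.

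Sec. II collects background and Sec. III states the problem. Sec. IV contains the results, Sec. V gives examples, and Sec. VI concludes. Proofs are deferred to the Appendix.

## II. Preliminaries

**The Group.** Let $n=\dim\mathsf G\ge1$, and realize $\mathsf G$ as a closed subgroup of some $\mathsf{SO}(d)$. The Frobenius inner product induces a bi-invariant Riemannian distance $\mathrm{dist}$, to which all Lipschitz constants refer. The norms $\|\cdot\|_q$ are taken with respect to the Haar probability measure $\mu$.

Fix linearly independent $e_1,\dots,e_m$ that generate $\mathfrak g$ as a Lie algebra. Define $E_if$ and the $\mathfrak g$-valued gradient $Df$ by
$$E_if(x)=\tfrac{d}{dt}\big|_{0}f(x\exp(te_i)),\qquad \langle Df(x),a\rangle=\tfrac{d}{dt}\big|_{0}f(\exp(ta)x).$$
Then $|Df|$ is the length of the full Riemannian gradient, and $E_if(x)=\langle Df(x),xe_ix^\top\rangle$.

**Products of Elementary Motions.** Let $s$ be the step, that is, the least bracket length needed to span $\mathfrak g$. For $h\in(0,1]$, set
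$$B_h=\{g:\mathrm{dist}(g,I)\le h^s\,\mathrm{diam}\,\mathsf G\}.$$
There is $N$, independent of $h$, such that
$$\text{each }g\in B_h\text{ is a product of at most }N\text{ factors }\exp(te_i)\text{ with }|t|\le h.\tag{1}$$
This is the commutator construction in the ball-box theorem [10, Ch. 2], applied after cutting a geodesic into a fixed number of pieces. The Bishop–Gromov inequality gives $\mu(B_h)\ge h^{sn}$.

**Heat Kernel.** Write $\varepsilon=\sigma^2\in(0,1]$, $T_t=\exp(\frac{t\varepsilon}{2}\sum_iE_i^2)$ and $T=T_1$. The kernel $k$ of $T$ is smooth, symmetric and positive. The two-sided small-time Gaussian bounds [16, Ch. V] imply
$$e^{-C/\varepsilon}\le k(x,y)\le e^{C/\varepsilon}.\tag{2}$$

**Hilbert's Projective Metric.** On the set $C_+(\mathsf G)$ of positive continuous functions, $d_H(f,g)=\operatorname{osc}\log(f/g)$, where $\operatorname{osc}=\sup-\inf$.

**A Gradient Estimate.** For vector fields $Y_0,\dots,Y_m$ and a nonempty word $\alpha\ne(0)$ in $\{0,\dots,m\}$, let $Y_{[\alpha]}$ be the corresponding iterated bracket.

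**Proposition 1** (Kusuoka [13]; see also [17, Theorem 6]). *Let $Y_0,\dots,Y_m$ be smooth compactly supported vector fields on a Euclidean space. Suppose that finitely many $Y_{[\alpha]}$ generate all the others with $C_b^\infty$ coefficients. Then the time-one transition operator $Q$ of $dZ=Y_0\,dt+\sum_{i\ge1}Y_i\circ dW^i$ satisfies $\|Y_iQf\|_\infty\le C\|f\|_\infty$ for all $f\in C_c^\infty$ and $1\le i\le m$.*

## III. Problem Formulation

**Problem 1.** Given PDFs $\rho_0,\rho_1\in C_+(\mathsf G)$, minimize $\mathbb E\int_0^1\frac12|\Omega(R_t,t)|^2dt$ over feedbacks with values in $\mathbb R^m$, subject to
$$dR=\sum_{i=1}^m\Omega_i\,Re_i\,dt+\sigma\sum_{i=1}^mRe_i\circ dW^i,\qquad R_0\sim\rho_0,\quad R_1\sim\rho_1 .$$

The case $m=n$ is the problem of [1]. The Schrödinger system and the Sinkhorn map are
$$\rho_0=\widehat\varphi_0\,T\varphi_1,\qquad \rho_1=\varphi_1\,T\widehat\varphi_0,\qquad\qquad Ff=\frac{\rho_1}{T(\rho_0/Tf)}.\tag{3}$$
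By (2) and Birkhoff's theorem, $F$ contracts $d_H$ with ratio at most $1-e^{-C/\varepsilon}$. The proof of [1, Theorem 1] therefore applies unchanged. It gives a solution in $C_+(\mathsf G)^2$ that is unique up to reciprocal scaling.

As in [1], [5], the value function and the optimal control are
$$S_t=\varepsilon\log T_{1-t}\varphi_1,\qquad \Omega_i^{\rm opt}=E_iS_t .$$
The law $\mathbb P_x$ of the optimal process started at $x$ is the uncontrolled law reweighted by $\varphi_1(R_1)/T\varphi_1(x)$.

Let $\mathcal A_\Lambda$ be the set of PDFs whose logarithm is $\Lambda$-Lipschitz. Every positive Lipschitz PDF lies in some $\mathcal A_\Lambda$. From now on $\rho_0,\rho_1\in\mathcal A_\Lambda$. **Positive constants $c,C$ depend only on $\mathsf G$, $(e_i)$ and $\Lambda$**, and may change from line to line. In particular, $c\le\rho_i\le C$.

## IV. A Solution With Noise-Uniform Estimates

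### A. Preparatory results

The two conditional expectation operators of the optimal endpoint coupling are
$$Pv=\frac{T(\varphi_1v)}{T\varphi_1},\qquad P^*u=\frac{T(\widehat\varphi_0u)}{T\widehat\varphi_0}.$$
They are adjoint between $L^2(\rho_1)$ and $L^2(\rho_0)$, so the Markov kernel $K=PP^*$ is reversible for $\rho_0$. By (2) and (3),
$$\operatorname{osc}S_0\le C,\qquad\text{and }P,P^*,K\text{ have }\mu\text{-densities at most }e^{C/\varepsilon}.\tag{4}$$
For scalar or vector-valued $u$, put
$$\Gamma u(x)=\int|u(z)-u(x)|^2K(x,dz),\qquad \mathcal E(u)=\tfrac12\int\Gamma u\,\rho_0\,d\mu=\int\langle u,u-Ku\rangle\rho_0\,d\mu .$$
The spectral gap of $K$ is $\gamma=\inf\mathcal E(u)/\mathrm{Var}_{\rho_0}(u)$, where the infimum is over nonconstant $u$.

The function $\varphi_1=\rho_1/T\widehat\varphi_0$ is Lipschitz. We may therefore define the *momentum* $w_t=DS_t$ (almost everywhere when $t=1$) and set
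$$w=w_0,\qquad M=1+\|w_1\|_\infty,\qquad b(x)=\mathbb E_x|w_1(R_1)-w(x)|^2 .$$
At this stage $M$ is finite but could depend on $\sigma$. With $V_\xi(R)=\sum_i\langle\xi,Re_iR^\top\rangle Re_i$, the optimal process solves
$$dR=V_{w_t(R)}(R)\,dt+\sigma\sum_iRe_i\circ dW^i.\tag{5}$$

**Lemma 1** (Momentum). *The process $w_t(R_t)$ is a $\mathbb P_x$-martingale, and $|w_t|\le M$. Moreover,*
$$\|w_1-P^*w\|_\infty\le2\Lambda\varepsilon,\qquad |w-Kw|\le2\Lambda\varepsilon,\qquad b\le2\Gamma w+8\Lambda^2\varepsilon^2,\tag{6}$$
*and every bounded Borel $u\ge0$ satisfies*
$$\int u^2\,\Gamma w\,d\mu\le C\varepsilon M\|u\|_2^2+CM^2\mathcal E(u).\tag{7}$$

The next lemma concerns (5) with the momentum frozen. Its constant is uniform as the noise vanishes.

**Lemma 2** (Frozen dynamics). *Let $\xi\in\mathfrak g$ with $|\xi|\le1$, and let $\delta\in(0,1]$. Let $Q_x$ be the time-one law of $dR=V_\xi(R)\,dt+\delta\sum_iRe_i\circ dW^i$ started at $x$. Then*
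$$\|Q_x-Q_{x\exp(te_i)}\|_{\rm TV}\le C|t|/\delta .$$

**Lemma 3** (Overlap). *There is a constant $c_1\in(0,1]$ with the following property. Let $t,r>0$ and $x'=x\exp(te_i)$, and suppose that*
$$tr\le c_1\varepsilon,\qquad |w(x)-w(x')|\le c_1r,\qquad r^2\ge\varepsilon M,\qquad \max\{b(x),b(x')\}\le c_1^2r^2 .$$
*Then $|u(x)-u(x')|^2\le4(\Gamma u(x)+\Gamma u(x'))$ for every bounded Borel $u$.*

The distance over which Lemma 3 applies varies from point to point. Summing over all scales gives the central estimate.

**Lemma 4** (Translation estimate). *For bounded Borel $u\ge0$ and $\lambda\ge M$, set $\eta=u^2$ and*
$$J(x,x')=|\eta(x)w(x)-\eta(x')w(x')|+\lambda|\eta(x)-\eta(x')| .$$
*Then, for all $h\in(0,1]$ and $g\in B_h$,*
$$\int J(x,xg)\,d\mu(x)\le C\Big(hM+\frac\varepsilon h\Big)\|u\|_2^2+\frac{Ch\lambda^2}{\varepsilon}\,\mathcal E(u).$$

**Lemma 5** (Faber–Krahn inequality and maximum principle). *Let $p=1/(sn)$ and $\beta\in(0,\frac12]$, and let $u$ be a bounded real Borel function.*

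*(a) If $u\ge0$ and $\mu\{u>0\}\le\beta$, then $\|u\|_2^2\le C(1+M\beta^p/\varepsilon)\,\mathcal E(u)$.*

*(b) If $|u-Ku|\le\delta$ and $\mu\{u>\ell\}\le\beta$, then $\sup u\le\ell+C\delta(1+M\beta^p)/\varepsilon$.*

### B. The Schrödinger system and the Sinkhorn recursion

**Theorem 1** (Schrödinger system with arbitrary generating actuators). *Let $\mathsf G$ be a compact connected Lie group whose Lie algebra is generated by $e_1,\dots,e_m$. For all $\sigma\in(0,1]$ and $\rho_0,\rho_1\in\mathcal A_\Lambda$, the projectively unique solution of (3) has the following properties.*

*(i) For every $t\in[0,1]$, the function $S_t$ is $C$-Lipschitz on $\mathsf G$. In particular, $|\Omega^{\rm opt}|\le C$.*

*(ii) If $\varphi_1'$ is the solution for another pair $\rho_0',\rho_1'\in\mathcal A_\Lambda$, then*
$$\sup_t\operatorname{osc}(S_t-S_t')=\sigma^2d_H(\varphi_1,\varphi_1')\le C\big(d_H(\rho_0,\rho_0')+d_H(\rho_1,\rho_1')\big).$$

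*(iii) The spectral gap satisfies $c\sigma^2\le\gamma\le C\sigma^2$.*

**Corollary 1** (Optimal linear rate). *Let $\vartheta_j$ be the supremum of $d_H(F^jf,\varphi_1)/d_H(f,\varphi_1)$ over all $f\in C_+(\mathsf G)$ not proportional to $\varphi_1$. Then, for every $j\ge1$,*
$$(1-\gamma)^j\le\vartheta_j\le\exp\big(-c\sigma^2(j-C\sigma^{-6})\big).$$

Since $\vartheta_j$ is submultiplicative, $\lim_j\vartheta_j^{1/j}$ exists. By the corollary it equals $1-\Theta(\sigma^2)$ for *every* pair of PDFs in $\mathcal A_\Lambda$.

**Remark 1.** The power of $\sigma$ in (ii) is optimal. Take $\rho_0=\rho_1=\rho_0'=1$ and a fixed $\rho_1'\ne1$, so that $\varphi_1=1$. The optimal cost for the primed pair is
$$\int S_1'\rho_1'\,d\mu-\int S_0'\,d\mu\le\sigma^2d_H(\varphi_1',1).$$
Itô's formula, applied to a smooth function that separates $\rho_1'$ from $1$, shows that this cost stays bounded away from zero as $\sigma\to0$.

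## V. Examples

### A. SBP on $\mathsf{SO}(2)$ and $\mathsf{SO}(3)$

For uniform PDFs we have $K=T^2$. On $\mathsf{SO}(2)$ with its standard generator, this gives $\gamma=1-e^{-\sigma^2}$, whereas Birkhoff's ratio is $1-e^{-\Theta(\sigma^{-2})}$.

On $\mathsf{SO}(3)$ with two of the three standard generators, $-(E_1^2+E_2^2)$ has eigenvalues $\ell(\ell+1)-q^2$ for integers $|q|\le\ell$. Again $\gamma=1-e^{-\sigma^2}$. Theorem 1 shows that this order persists for all positive Lipschitz PDFs.

### B. SBP on $\mathsf{SO}(d)$, $d\ge4$

Actuate only the $d-1$ rotations in adjacent coordinate planes. The step is $d-1\ge3$, so the squared control distance $d_{\rm cc}^2$ is not Lipschitz, by the ball-box theorem. Since $\varepsilon\log k\to-d_{\rm cc}^2/2$ [18], the Lipschitz constant of $\varepsilon\log k$ diverges as $\sigma\to0$. That of $S_0=\varepsilon\log T\varphi_1$ stays bounded by Theorem 1(i). The solution is thus uniformly more regular than the kernel.

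## VI. Concluding Remarks

For Lipschitz data, the Schrödinger system on a compact connected Lie group is well posed uniformly in the noise. Removing actuators does not change the order of the Sinkhorn rate, as long as the remaining ones generate the Lie algebra.

The constants are not explicit, and the transient $C\sigma^{-6}$ in Corollary 1 is not claimed to be sharp. Whether the same rate holds for merely continuous PDFs in the underactuated case is not settled here.

## Appendix

### Proof of Lemma 1

The operator $T_t$ commutes with left translations, so $DT_tf=T_tDf$ for Lipschitz $f$. Hence
$$w_t=T_{1-t}(\varphi_1w_1)/T_{1-t}\varphi_1 .$$
This gives the martingale property, the bound $|w_t|\le M$, and $w=Pw_1$.

Taking logarithmic derivatives in (3) gives
$$w_1=\varepsilon D\log\rho_1-P^*(\varepsilon D\log\rho_0-w).$$
The first two bounds in (6) follow. The third follows from the first and Jensen's inequality for $P^*$.

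For (7), let $(X,X')$ have the symmetric law $\rho_0(x)\mu(dx)K(x,dx')$, and use primes for values at $X'$. Put
$$A=\mathbb E\big[(u^2+u'^2)|w-w'|^2\big]=2\int u^2\,\Gamma w\,\rho_0\,d\mu .$$
By symmetry,
$$\int\langle u^2w,w-Kw\rangle\rho_0\,d\mu=\tfrac14A+\tfrac14\mathbb E\big[(u^2-u'^2)\langle w-w',w+w'\rangle\big].$$
The left side is at most $C\varepsilon M\|u\|_2^2$. By Cauchy–Schwarz, the last term has modulus at most $M\sqrt{A\,\mathcal E(u)}\le A/8+2M^2\mathcal E(u)$. This proves (7). ∎

### Proof of Lemma 2

Treat the parameters as state variables, writing $z=(R,\xi,\delta)\in\mathbb R^{d\times d}\times\mathfrak g\times\mathbb R$. The fields
$$Y_0=(V_\xi(R),0,0),\qquad Y_i=(\delta Re_i,0,0)$$
are polynomial. By Hilbert's basis theorem, the module over the polynomials generated by all $Y_{[\alpha]}$ is generated by those whose length $|\alpha|$ is at most some $l$.

The $e_i$ are skew-symmetric, so each field annihilates $|z|^2$. Let $\chi$ be a smooth, compactly supported radial function equal to $1$ on $\{|z|^2\le d+2\}$. Then $Y_i\chi=0$, and the brackets of the fields $\chi Y_i$ are $\chi^{|\alpha|}Y_{[\alpha]}$.

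For $|\alpha|>l$, a polynomial relation $Y_{[\alpha]}=\sum_{|\alpha'|\le l}q_{\alpha'}Y_{[\alpha']}$ therefore gives a relation between the new brackets with coefficients $\chi^{|\alpha|-|\alpha'|}q_{\alpha'}\in C_c^\infty$. So Proposition 1 applies to the fields $\chi Y_i$.

Started at $(x,\xi,\delta)$ as in the lemma, the diffusion stays in $\mathsf G\times\{(\xi,\delta)\}$, where $\chi=1$. Any $f\in C^\infty(\mathsf G)$ extends from this set to a $C_c^\infty$ function with the same supremum norm. Hence the function $x\mapsto\int f\,dQ_x$ has $E_i$-derivative bounded by $C\|f\|_\infty/\delta$, with $C$ independent of $(\xi,\delta)$. Integrate along $x\exp(te_i)$ and take the supremum over $f$. ∎

### Proof of Lemma 3

Set $\xi=w(x)$ and $\tau=\varepsilon/r^2\le1/M$. For $z\in\{x,x'\}$, compare (5) on $[0,\tau]$ with the same equation with drift $V_\xi$, both started at $z$. By Girsanov's theorem and the martingale property, the relative entropy of the first law with respect to the second is at most
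$$\frac C\varepsilon\int_0^\tau\mathbb E_z|w_a(R_a)-\xi|^2da\le\frac{C\tau}\varepsilon\big(b(z)+|w(z)-\xi|^2\big)\le Cc_1^2 .$$
By Pinsker's inequality, their total variation distance is at most $Cc_1$.

After rescaling time by $\tau$, the frozen equation has parameters $\tau\xi$ and $\delta=\sqrt{\varepsilon\tau}=\varepsilon/r$. Both have size at most $1$. By Lemma 2, its terminal laws from $x$ and $x'$ differ by at most $Ctr/\varepsilon\le Cc_1$.

For small $c_1$, the laws of $R_\tau$ under $\mathbb P_x$ and $\mathbb P_{x'}$ thus have a common part of mass at least $\frac12$. The measures $K(x,\cdot)$ and $K(x',\cdot)$ are the images of these laws under one Markov kernel, so they also have such a common part. Integrating
$$|u(x)-u(x')|^2\le2|u(x)-u(z)|^2+2|u(z)-u(x')|^2$$
in $z$ against it gives the claim. ∎

### Proof of Lemma 4

Put $H=\eta\,(M+\Gamma w/\varepsilon)+\lambda^2\,\Gamma u/\varepsilon$. By (7),
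$$\|H\|_1\le CM\|u\|_2^2+C\lambda^2\mathcal E(u)/\varepsilon.\tag{8}$$
Fix $i$ and write $x_t=x\exp(te_i)$. For a pair $(x,x_t)$, let $\eta_+$ and $\eta_-$ be the larger and the smaller value of $\eta$, and let $\Sigma=H(x)+H(x_t)$. Since $|w|\le\lambda$, the quantity $J=J(x,x_t)$ satisfies
$$\eta_+|w(x)-w(x_t)|\le J\le\eta_-|w(x)-w(x_t)|+2\lambda(\eta_+-\eta_-)\le2\lambda\eta_+ .\tag{9}$$

*Step 1: a two-point inequality.* With $c_2=c_1^2/4$, we claim that
$$tJ\le c_2\varepsilon\eta_+\quad\Longrightarrow\quad J^2\le C\varepsilon\eta_+\Sigma.\tag{10}$$
Assume $J>0$ and take $r=4J/(c_1\eta_+)$. The first two hypotheses of Lemma 3 hold.

If the other two also hold, apply Lemma 3 to $w$ and to $u$. Then (10) follows from (9) and the bound $(\eta_+-\eta_-)^2\le4\eta_+|u(x)-u(x_t)|^2$.

If one of them fails, then (6) gives
$$r^2\le C\big(\varepsilon M+\Gamma w(x)+\Gamma w(x_t)\big).$$
In this case we must have $\eta_->\eta_+/2$. Otherwise $J\ge\lambda\eta_+/2$, so $c_1r\ge2M$, and both hypotheses would hold because $b\le4M^2$. Therefore $J^2\le C\eta_+\eta_-r^2\le C\varepsilon\eta_+\Sigma$.

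*Step 2: doubling the length.* Let $\kappa=c_2/44$ and $t_0=11\kappa\varepsilon/\lambda$. Assign to the pair $(x,x_t)$ the threshold $\theta=\kappa\varepsilon\eta_+/t$. Since $\lambda(\eta_+-\eta_-)\le J$,
$$t\ge t_0\ \text{ and }\ J\le\theta\quad\Longrightarrow\quad\eta_+\le1.1\,\eta_-.\tag{11}$$
Call the pair *small* if $J\le\theta/5$, and define
$$\Phi_t(x)=(J+\theta)\mathbf 1_{\{J>\theta\}},\qquad\Psi_t(x)=\theta\,\mathbf 1_{\{\theta/5<J\le\theta\}} .$$
A pair that is not small satisfies $J+\theta\le\Phi_t+2\Psi_t$. We claim that, for $t\ge t_0$,
$$\Phi_{2t}(x)\le(\Phi_t+2\Psi_t)(x)+(\Phi_t+2\Psi_t)(x_t).\tag{12}$$

Let $J,\theta$ refer to $(x,x_{2t})$, and let $J_1,\theta_1$ and $J_2,\theta_2$ refer to its two halves. Then $J\le J_1+J_2$ and $\theta\le\frac12\max(\theta_1,\theta_2)$. By (11), the threshold of a small half is at most $2.2\,\theta$, and also at most $1.1$ times the threshold of the other half. There are three cases.

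- If both halves are small, then $J\le0.88\,\theta$, so $\Phi_{2t}(x)=0$.
- If neither is small, then $J+\theta\le(J_1+\theta_1)+(J_2+\theta_2)$.
- If exactly one is small, say the second, then $J+\theta\le J_1+0.22\,\theta_1+0.55\,\theta_1\le J_1+\theta_1$.

This proves (12). Put $A(t)=\|\Phi_t\|_1/t$. Right invariance of $\mu$ gives
$$A(2t)\le A(t)+2\|\Psi_t\|_1/t\qquad(t\ge t_0).\tag{13}$$

*Step 3: summing over scales.* First let $t\in[t_0,2t_0)$. By (9), $tJ\le44\kappa\varepsilon\eta_+$, so (10) applies to every pair. Where $J>\theta$,
$$\frac{\Phi_t}{t}\le\frac{2J^2}{\theta t}=\frac{2J^2}{\kappa\varepsilon\eta_+}\le C\Sigma .$$
Thus $A(t)\le C\|H\|_1$ for these $t$.

Next let $t\ge t_0$ and suppose $\Psi_t(x)>0$. Then (10) applies and gives $\theta/t=\theta^2/(\kappa\varepsilon\eta_+)\le C\Sigma$. Set $a_t=\kappa\varepsilon\eta/t^2$, and let $z\in\{x,x_t\}$ be the point where $H$ is larger. By (11),
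$$a_t(z)\le\theta/t\le1.1\,a_t(z),\qquad a_t(z)\le CH(z).$$
Consequently
$$\|\Psi_t\|_1/t\le2.2\int a_t\,\mathbf 1_{\{a_t\le CH\}}\,d\mu .$$
Along a dyadic sequence of values of $t$, the numbers $a_t(z)$ form a geometric progression. The integrands therefore sum to at most $CH$, and (13) yields $A(t)\le C\|H\|_1$ for all $t\ge t_0$.

Since $J\le\Phi_t+\theta$, we obtain
$$\int J(x,x_t)\,d\mu\le Ct\|H\|_1+C\varepsilon\|u\|_2^2/t.\tag{14}$$
This also holds for $0<t<t_0$, because then $J\le2\lambda\eta_+\le22\,\theta$.

*Step 4: general translations.* The function $g\mapsto\int J(x,xg)\,d\mu$ is subadditive and invariant under inversion. Write each factor in (1) as $\exp((t+2h)e_i)\exp(-2he_i)$. Both lengths lie in $[h,3h]$, so (14) and (8) finish the proof. ∎

### Proof of Lemma 5

(a) Take $h=\max\{(2\beta)^p,\varepsilon/M\}\le1$, so that $\mu(B_h)\ge2\beta$. For every $x$, at least half of the $g\in B_h$ satisfy $u(xg)=0$. Averaging Lemma 4 over $B_h$ gives
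$$\tfrac12\lambda\|u\|_2^2\le C_0M\|u\|_2^2+C_0h\lambda^2\mathcal E(u)/\varepsilon,$$
where $C_0\ge1$ is independent of $\lambda$. Choosing $\lambda=4C_0M$ gives $\|u\|_2^2\le ChM\mathcal E(u)/\varepsilon$, which proves (a).

(b) We may assume $\delta>0$. For $v=(u-\ell)_+$, reversibility gives
$$\mathcal E(v)\le\int v\,(u-Ku)\,\rho_0\,d\mu\le C\delta\|v\|_1 .$$
Together with (a) and $\|v\|_1^2\le\beta\|v\|_2^2$, this yields $\|v\|_1\le C\beta\delta(1+M\beta^p/\varepsilon)$. By Markov's inequality, raising the level by $2C\delta(1+M\beta^p/\varepsilon)$ replaces $\beta$ by $\beta/2$.

After $j$ repetitions we reach a level $\ell_j$ with
$$\ell_j\le\ell+C\delta(j+M\beta^p/\varepsilon),\qquad \mu\{u>\ell_j\}\le2^{-j}.$$
By (4), some $j\le C/\varepsilon$ makes $K(x,\{u>\ell_j\})\le\frac12$ for all $x$. Then $u\le Ku+\delta$ gives
$$\sup u-\ell_j\le\delta+\tfrac12(\sup u-\ell_j)_+ .$$
Hence $\sup u\le\ell_j+2\delta$. ∎

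### Proof of Theorem 1

*(i)* Lemma 4 with $u\equiv1$ gives
$$\int|w(xg)-w(x)|\,d\mu\le C(hM+1/h)\qquad(g\in B_h).$$
Choose a smooth PDF $\psi$ supported in $B_h$ with $\|D\psi\|_1\le Ch^{-s}$. Because $D$ commutes with right translations,
$$\int w(xg)\psi(g)\,d\mu(g)=D_x\int S_0(y)\,\psi(x^{-1}y)\,d\mu(y).$$
By (4), the right side is bounded by $Ch^{-s}$. Thus $\|w\|_1\le C(hM+h^{-s})$. Taking $h=M^{-1/(s+1)}$, we get
$$\mu\{|w|>M/2\}\le\beta:=CM^{-1/(s+1)} .$$

If $\beta>\frac12$, then $M\le C$. Otherwise apply Lemma 5(b) to $\langle w,a\rangle$ for each unit vector $a\in\mathfrak g$, with $\ell=M/2$ and $\delta=2\Lambda\varepsilon$. Using (6),
$$M\le1+2\Lambda+\|w\|_\infty\le M/2+C+CM^{1-p/(s+1)} .$$
Again $M\le C$. Since $|DS_t|\le M$, this proves (i).

*(ii)* Apply Lemma 5(b) to $u$ and $-u$ at a median. Since $M\le C$, every continuous $u$ satisfies
$$\operatorname{osc}u\le C\varepsilon^{-1}\|u-Ku\|_\infty.\tag{15}$$
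Let $\delta=d_H(\rho_0,\rho_0')+d_H(\rho_1,\rho_1')$ and $a_i=\log(\rho_i'/\rho_i)$. Each $a_i$ vanishes somewhere, so $\|a_0\|_\infty+\|a_1\|_\infty\le\delta$.

Put $v=\log(\varphi_1'/\varphi_1)$. The two Sinkhorn maps differ by at most $\delta$ in $d_H$, so Birkhoff contraction gives the preliminary bound $\operatorname{osc}v\le e^{C/\varepsilon}\delta$. With $u=\log Pe^v$, system (3) gives
$$v=a_1-\log P^*e^{a_0-u}.$$
Hoeffding's lemma states that $0\le\log Pe^f-Pf\le(\operatorname{osc}f)^2/8$, and likewise for $P^*$. Therefore
$$\|u-Ku-Pa_1+Ka_0\|_\infty\le e^{C/\varepsilon}\delta^2 .$$
By (15),
$$\operatorname{osc}v\le\delta+\operatorname{osc}u\le C\delta/\varepsilon+e^{C/\varepsilon}\delta^2.\tag{16}$$

The PDFs proportional to $\rho_i^{1-\tau}(\rho_i')^\tau$, $0\le\tau\le1$, remain in $\mathcal A_\Lambda$. Cut this path into $j$ equal parts, apply (16) to each with $\delta/j$ in place of $\delta$, and sum. Letting $j\to\infty$ removes the quadratic term.

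The equality in (ii) holds because $T_{1-t}$ does not expand $d_H$ and is the identity at $t=1$.

*(iii)* Let $u$ be bounded, and subtract a $\mu$-median from it. Lemma 5(a), applied to the positive and negative parts, gives
$$\mathrm{Var}_{\rho_0}(u)\le C\varepsilon^{-1}\big(\mathcal E(u_+)+\mathcal E(u_-)\big)\le C\varepsilon^{-1}\mathcal E(u).$$
Hence $\gamma\ge c\varepsilon$.

For the upper bound, run (5) with $R_0\sim\rho_0$. By (6), $\mathcal E(w)\le2\Lambda\varepsilon M$. So, for all $t$,
$$\mathbb E|w_t(R_t)-w(R_0)|^2\le\int b\,\rho_0\,d\mu\le C\varepsilon .$$
Let $\Theta_\xi$ be the time-one flow of $V_\xi$. It is jointly Lipschitz on $\{|\xi|\le M\}\times\mathsf G$, and its inverse is $\Theta_{-\xi}$. The Itô form of (5) and Grönwall's inequality give $\mathbb E|R_1-\Theta_{w(R_0)}(R_0)|^2\le C\varepsilon$. It follows that
$$\mathbb E\big|R_0-\Theta_{-w_1(R_1)}(R_1)\big|^2\le C\varepsilon .$$
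For the matrix-valued function $u(x)=x$ we therefore have
$$\mathcal E(u)=\mathbb E\big|R_0-\mathbb E[R_0\mid R_1]\big|^2\le C\varepsilon,$$
while $\mathrm{Var}_{\rho_0}(u)\ge c$. Hence $\gamma\le C\varepsilon$. ∎

### Proof of Corollary 1

In the coordinate $v=\log(f/\varphi_1)$, the map $F$ becomes
$$v\mapsto v^+=-\log P^*(1/Pe^v).$$
Its derivative at $0$ is $P^*P$. If $\gamma<1$, this compact operator has a continuous nonconstant eigenfunction $v$ with eigenvalue $1-\gamma$. Taking $f=\varphi_1e^{\tau v}$ and letting $\tau\to0$ proves the lower bound. If $\gamma=1$, that bound is trivial.

For the upper bound, let $q(z)=e^z-1-z$, and set
$$B=\operatorname{osc}v,\qquad \ell=v-v^+,\qquad \Delta(v)=\int(\log Pe^v-Pv)\rho_0\,d\mu,\qquad \mathcal I=\int q(\ell)\rho_1\,d\mu .$$
Adjointness gives $\int e^\ell\rho_1\,d\mu=1$ and $\int(Pe^{v^+}/Pe^v)\rho_0\,d\mu=1$. By Jensen's inequality,
$$\Delta(v^+)\le\Delta(v)+\int\ell\rho_1\,d\mu=\Delta(v)-\mathcal I.\tag{17}$$

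Next, $\Delta(v)=\mathbb E\,q\big(v(R_1)-\log Pe^v(R_0)\big)$. The argument of $q$ has modulus at most $B$, and $q(z)\ge z^2/(2+|z|)$. Since $P^*P$ also has gap $\gamma$,
$$\Delta(v)\ge\frac{\mathbb E\,\mathrm{Var}(v(R_1)\mid R_0)}{2+B}\ge\frac{\gamma\,\mathrm{Var}_{\rho_1}(v)}{2+B}.\tag{18}$$

The functional $\Delta$ is convex, vanishes at $0$, and has $L^2(\rho_1)$-gradient $e^\ell-1$ at $v$. Also $|e^z-1|\le C(\sqrt{q(z)}+q(z))$. With $\bar v=\int v\rho_1\,d\mu$, we get
$$\Delta(v)\le\int(v-\bar v)(e^\ell-1)\rho_1\,d\mu\le C\sqrt{\mathrm{Var}_{\rho_1}(v)\,\mathcal I}+CB\,\mathcal I .$$
By (18), this implies $\Delta(v)\le C(2+B)\mathcal I/\gamma$. Then (17) and Theorem 1(iii) give
$$\Delta(v^+)\le\Big(1-\frac{c\varepsilon}{2+B}\Big)\Delta(v).\tag{19}$$

Let $v_j,B_j,\Delta_j$ denote these quantities along the recursion. The sequence $B_j$ is nonincreasing, $B_1\le C/\varepsilon$ by (2), and $\Delta_1\le B_1^2/8$ by Hoeffding's lemma. For $j\ge1$, (4) and (18) give
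$$B_{j+1}\le2\|\log Pe^{v_j-\bar v_j}\|_\infty\le2e^{B_j}\big\|P|v_j-\bar v_j|\big\|_\infty\le e^{C/\varepsilon}\sqrt{\Delta_j}.\tag{20}$$

By (19), $\Delta_j\le e^{-c\varepsilon^2(j-1)}B_1^2$. So (20) yields $B_j\le1$ for all $j\ge j_0=\lceil C\varepsilon^{-3}\rceil$. From then on, (19) gives $\Delta_j\le e^{-c\varepsilon(j-j_0)}B_0^2$.

Insert this into (20) and absorb the factor $e^{C/\varepsilon}$ by enlarging $j_0$. We obtain
$$B_j\le\exp\big(-c\varepsilon(j-C\varepsilon^{-3})\big)B_0\qquad\text{for }j\ge C\varepsilon^{-3}.$$
For smaller $j$, the same bound follows from $B_j\le B_0$. ∎

## References

[1] H. Mahmood, A. Halder and A. Akhtar, "Schrödinger bridge over a compact connected Lie group," arXiv:2603.14049, 2026.

[2] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, pp. 219–227, 1957.

[3] Y. Chen, T. Georgiou and M. Pavon, "Entropic and displacement interpolation: a computational approach using the Hilbert metric," *SIAM J. Appl. Math.*, vol. 76, pp. 2375–2396, 2016.

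[4] H. Mahmood, G. A. Bondar, A. Halder and A. Akhtar, "On the equivalence of stochastic control and path space formulations for Schrödinger bridges over compact connected Lie groups," arXiv:2609.13758, 2026.

[5] D. O. Adu, K. Elamvazhuthi and B. Gharesifard, "From Schrödinger bridge to optimal transport over sub-Riemannian manifolds," arXiv:2605.11429, 2026.

[6] L. Chizat, A. Delalande and T. Vaškevičius, "Sharper exponential convergence rates for Sinkhorn's algorithm in continuous settings," arXiv:2407.01202, 2024.

[7] A. Chiarini, G. Conforti, G. Greco and L. Tamanini, "A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm," arXiv:2412.09235, 2024.

[8] B.-X. Han and Z.-N. Zhu, "Stability of Kantorovich potentials via heat kernel regularization," arXiv:2609.39213, 2026.

[9] B.-X. Han and Z.-N. Zhu, "Stability of optimal transport on sub-Riemannian manifolds," arXiv:2610.09688, 2026.

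[10] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. Amer. Math. Soc., 2002.

[11] S. Borza and L. Rizzi, "Failure of the measure contraction property via quotients in higher-step sub-Riemannian structures," arXiv:2505.09681, 2025.

[12] M. Thieullen and J.-C. Zambrini, "Probability and quantum symmetries I. The theorem of Noether in Schrödinger's Euclidean quantum mechanics," *Ann. Inst. H. Poincaré Phys. Théor.*, vol. 67, 1997.

[13] S. Kusuoka, "Malliavin calculus revisited," *J. Math. Sci. Univ. Tokyo*, vol. 10, pp. 261–277, 2003.

[14] L. Lovász, "Hit-and-run mixes fast," *Math. Program.*, vol. 86, pp. 443–461, 1999.

[15] G. Stampacchia, "Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus," *Ann. Inst. Fourier*, vol. 15, 1965.

[16] N. Varopoulos, L. Saloff-Coste and T. Coulhon, *Analysis and Geometry on Groups*. Cambridge Univ. Press, 1992.

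[17] D. Crisan, C. Litterer and T. Lyons, "Kusuoka–Stroock gradient bounds for the solution of the filtering equation," arXiv:1311.0480, 2013.

[18] R. Léandre, "Majoration en temps petit de la densité d'une diffusion dégénérée," *Probab. Theory Related Fields*, vol. 74, 1987; and "Minoration en temps petit de la densité d'une diffusion dégénérée," *J. Funct. Anal.*, vol. 74, 1987.
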